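# How Lazy Can Color Generation Be? Exact Level Counts for Color-Based Rewards in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy color generation, due to Bozkurt, Wang, Zavlanos and Pajic, turns a parity condition with $\kappa$ colors into discounted rewards. It uses $\kappa$ memory levels to avoid discount factors very close to 1 when the large colors do not occur. We determine how far this idea can be pushed. We consider all finite probabilistic reward schemes that observe only colors, add no moves to the game, and yield near-optimal controllers in every stochastic game with recurrence time at most $H$. For each set of colors containing 0, we prescribe the power of $H$ that the discount horizon may reach in games using only that set. We prove that, as $H\to\infty$, the least number of levels meeting the prescription is exactly a covering number. In particular, achieving the best power on all such sets takes exactly $F_{\kappa+1}$ levels, a Fibonacci number. With $\kappa$ levels, the best power is 4 for games with three nonzero colors, but $\Theta(\sqrt\kappa)$ for games with four. The lower bound allows arbitrary real rewards and assumes no margin between good and bad actions.

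## I. Introduction

A controller for a linear temporal logic (LTL) task can be learned without a model of its environment if the task is first converted into rewards. When the environment is a stochastic game (SG), the conversion usually passes through a deterministic parity automaton (DPA), and each color of the DPA receives its own time scale. This idea goes back to work on multi-discounted games [3], [4]. Hahn et al. [2] and Bozkurt et al. [1] brought it to reinforcement learning, and Berthon et al. [5] gave explicit sufficient scales. Its drawback is the horizon. With $\kappa$ colors, the basic reduction of [1] uses a discount factor of $1-\varepsilon^\kappa$.

The remedy proposed in [1] is *lazy color generation*. The game is copied into $\kappa$ levels. Level $i$ distinguishes only the colors $0,\dots,i-1$, and a larger color triggers a move upward with some probability. The horizon then adapts to the largest color in the game, but not to the number of colors that matter. For example, a game that keeps visiting the colors 0, 5 and 6 pays for seven time scales although three would suffice. It is natural to ask whether a better use of a similar number of levels could remove this waste.

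Earlier results do not answer this question. Colors can be compressed when the graph is known [6], [7], but a learner does not know the graph. The impossibility results of [8], [9] show that some knowledge of the environment is needed, such as a bound on its recurrence time [10]; they do not relate memory to the horizon once that bound is given. The state lower bound of [11] concerns automata that separate deterministic games of bounded size. We know of no earlier lower bound on the memory needed to adapt the horizon to the colors of an unknown game.

In this work, we determine that memory exactly for schemes that observe only colors and add no moves. Throughout, the schemes must be sound in all games with recurrence time at most $H$, and color sets contain 0, as the levels of [1] do. We first replace the initial segments of [1] by arbitrary color sets, which we call *palettes*. We then prove our main result: every scheme with $L$ levels is matched, in the exponent of $H$ and on all color sets at once, by a scheme built from $L$ palettes. This has three consequences.

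- The best exponent can be achieved on every color set with $F_{\kappa+1}=\Theta(1.618\ldots^\kappa)$ levels, and not with one level fewer.
- With $L$ levels, the best exponent for games with $k\ge2$ nonzero colors is $\Theta(k+\kappa L^{-1/\lfloor k/2\rfloor})$.
- With $L\ge2$ levels, the best worst-case ratio to the optimal exponent is $\Theta(1+\kappa/\log L)$. The levels of [1] have ratio $\Theta(\kappa)$, so polynomially many levels gain only a logarithmic factor.

Section II states the problem. Section III gives the construction, and Section IV proves the lower bound. Section V derives the three consequences, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Stochastic Games

Fix $\kappa\ge2$ and let $K=\{0,\dots,\kappa-1\}$. We work directly with the product of an SG and a DPA.

**Definition 1.** A **game** $\mathcal G$ has a finite state set $S$ divided between a controller and an adversary, an initial state $s_0$, finitely many actions in each state, transition probabilities $P(s,a,s')$, and a coloring $C:S\to K$. The controller wins a path if the largest color visited infinitely often is odd.

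The *parity value* is the largest winning probability that the controller can guarantee. We use two standard facts about finite turn-based games. For parity objectives [12], and for discounted returns with state-dependent discount factors below 1 [13], both players have pure memoryless strategies that are optimal from every state against all strategies. In the discounted case, the optimal values solve the Bellman equation, and any choice of actions attaining the optimum in that equation is optimal. We call such pure memoryless strategies *greedy*.

A pure memoryless strategy pair induces a Markov chain. Consider the expected time until this chain has visited all states of some bottom strongly connected component (BSCC). The **recurrence time** of $\mathcal G$ is the maximum of this expectation over all such pairs and all starting states. It is a variant of the parameter introduced in [10].

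### B. Reward Schemes

**Definition 2.** A **scheme** has a set $\Lambda$ of $L$ levels, an initial level $\ell_0$, level transition probabilities $\Delta(\ell,c,\ell')$, rewards $R(\ell,c)\in\mathbb R$, and discount factors $\gamma(\ell,c)\in[0,1)$, where $c\in K$. It turns a game into a **multilevel game** with states $\langle s,\ell\rangle$, initial state $\langle s_0,\ell_0\rangle$, and transition probabilities
$$P(s,a,s')\,\Delta(\ell,C(s),\ell').$$
The owner and color of $\langle s,\ell\rangle$ are those of $s$. The **return** of a path is $\sum_{t\ge0}R_t\prod_{j<t}\gamma_j$, where $R_t$ and $\gamma_t$ are determined by the level and color at time $t$.

Both players see the level. The basic and the lazy reductions of [1] are schemes with 1 and $\kappa$ levels, respectively.

**Definition 3.** A scheme is **$H$-sound** if, in every game with recurrence time at most $H$, every greedy controller strategy of the multilevel game guarantees, from the initial state, a winning probability within $1/2$ of the parity value.

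Let $\mathcal X$ be the family of subsets of $K$ that contain 0.

**Definition 4.** The **horizon** $T(X)$ of a scheme on $X\in\mathcal X$ is the supremum of
$$\mathbb E\sum_{t\ge0}\prod_{j<t}\gamma_j$$
over all games whose colors lie in $X$, all strategy pairs, and all starting states reachable from $\langle s_0,\ell_0\rangle$.

If $\gamma_X$ is the largest discount factor that can occur in these games, then $1\le T(X)\le1/(1-\gamma_X)$. A lower bound on $T(X)$ therefore forces a discount factor close to 1.

### C. Problem Statement

A *target* is a function $d:\mathcal X\to\{1,\dots,\kappa\}$. It is **attainable with $L$ levels** if there are $H$-sound schemes, one for each $H\ge8$, with at most $L$ levels and with $T(X)=O(H^{d(X)})$ for all $X\in\mathcal X$. The implied constant may depend on $\kappa$ and $L$.

**Problem 1.** Given a target, find the least number of levels with which it is attainable.

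The answer involves one combinatorial quantity. List a set $B\subseteq K$ in increasing order and split it into maximal runs of equal parity. Let $\operatorname{alt}(B)$ be the number of runs. For instance, $\operatorname{alt}(\{0,2,5,6\})=3$. Adding a color never decreases $\operatorname{alt}$, and increases it by at most 2.

## III. Lazy Color Generation with Palettes

In this section, we extend the multilevel construction of [1]. Each level is responsible for one set of colors and gives one time scale to each run of that set.

**Definition 5.** Let $B_1,\dots,B_L\in\mathcal X$ be **palettes**, listed in nondecreasing order of $\operatorname{alt}$, with $B_L=K$. For $\varepsilon,\tau\in(0,1]$, their **palette scheme** starts in level 1. If $c\in B_\ell$, the color $c$ leaves level $\ell$ unchanged. Otherwise, with probability $\tau$, the scheme moves to the first later level whose palette contains $c$, and with probability $1-\tau$ it stays. Put
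$$\theta(\ell,c)=\frac{\tau}{L}\,\varepsilon^{e(\ell,c)},\qquad
e(\ell,c)=\begin{cases}\operatorname{alt}(\{c'\in B_\ell:c'\ge c\})&\text{if }c\in B_\ell,\\1&\text{otherwise.}\end{cases}$$
The discount factor is $1-\theta(\ell,c)$. The reward is $\theta(\ell,c)$ if $c$ is odd, and 0 otherwise.

The palettes $B_i=\{0,\dots,i-1\}$ give the level transitions and the powers of $\varepsilon$ used in [1].

**Theorem 1.** *Every palette scheme has the following properties.*

1. *In a game with recurrence time at most $H$, where $H\ge1$, every greedy controller strategy is within $6\varepsilon H$ of optimal for the parity condition. In particular, the scheme is $H$-sound for $\varepsilon=1/(12H)$.*
2. *For $X\in\mathcal X$, let $a=\min\{\operatorname{alt}(B_i):X\subseteq B_i\}$. Then $T(X)\le(L/\tau)\,\varepsilon^{-a}$.*

The proof rests on a quantitative form of the BSCC analysis in [1].

**Lemma 1.** *Under the assumptions of Theorem 1(1), for every pure memoryless strategy pair in the multilevel game and every starting state, the expected return differs from the winning probability by at most $3\varepsilon H$.*

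*Proof.* Given the path, let an alarm ring independently at each step with probability $\theta(\ell,c)$. It rings almost surely, and the expected return is the probability that it first rings at an odd color.

In level $\ell$, the strategies induce a Markov chain on $S$. Call $\langle s,\ell\rangle$ *settled* if $s$ lies in a BSCC of this chain whose colors all belong to $B_\ell$. A settled path never leaves its level or its BSCC.

Divide the unsettled time in level $\ell$ into rounds. A round ends when the level changes, the path settles, or the round has visited a whole BSCC. Given the past, a round has at most $H+1$ steps in expectation. An unsettled BSCC contains a color outside $B_\ell$, so each round is the last one in its level with probability at least $\tau$. Levels are never revisited. Hence the expected number of unsettled steps is at most $L(H+1)/\tau$. Since $\theta\le\tau\varepsilon/L$, the alarm rings at an unsettled step with probability at most $\varepsilon(H+1)$.

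Now suppose that the path has settled. Let $s^*$ be a state of largest color in its BSCC, and let $\theta^*$ be the ringing probability there. The parity of $C(s^*)$ almost surely determines the winner. Every color of the other parity in the BSCC lies in an earlier run of $B_\ell$, so it rings with probability at most $\varepsilon\theta^*$.

Cut the remaining path after each visit to $s^*$. Piece number $n\ge0$ begins before the first ring with probability at most $(1-\theta^*)^n$. Given the past, it has at most $H$ expected steps before $s^*$. The probability of a first ring at the wrong parity after settling is therefore at most
$$\sum_{n\ge0}(1-\theta^*)^nH\varepsilon\theta^*=\varepsilon H.$$
The total error is at most $\varepsilon(2H+1)\le3\varepsilon H$. ∎

*Proof of Theorem 1.* The multilevel game has the same parity value as the original game, because either player can ignore the levels. Against a pure memoryless controller, the adversary has a pure memoryless best response for each of the two objectives. By Lemma 1, the return and the winning probability guaranteed by such a controller differ by at most $3\varepsilon H$. Applying this to a greedy strategy and to a parity-optimal strategy proves (1).

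If all colors lie in $X$, the scheme never passes the first palette containing $X$. Every level it uses thus has $\operatorname{alt}(B_\ell)\le a$, so $\theta\ge(\tau/L)\varepsilon^a$. This proves (2). ∎

Two further features of [1] are retained. For a fixed game and a fixed $\tau$, greedy strategies are exactly optimal once $\varepsilon$ is small, since the finitely many winning probabilities of pure memoryless pairs do not depend on $\varepsilon$. Transient colors are also tolerated: if colors outside $X$ are visited at most $n$ times in expectation, the first palette containing $X$ is passed with probability at most $\tau n$.

## IV. Lower Bound for Arbitrary Schemes

A general scheme may revisit levels, count probabilistically, or use negative rewards of any size. We now show that none of this saves a single level.

**Theorem 2.** *Let $H\ge8$. For every $H$-sound scheme with $L$ levels, there are $B_1,\dots,B_L\in\mathcal X$ such that each $X\in\mathcal X$ is contained in some $B_i$ with*
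$$T(X)\ \ge\ \frac1{4L}\left(\frac H4\right)^{\operatorname{alt}(B_i)}.$$

The proof has three steps. First, we construct a winning and a losing position that can imitate each other for a long time, using any color set with many alternations. Second, we turn a short horizon on $X$ into a potential that decreases under every color of $X$. Third, if the sets $B_i$ do not exist, we merge these potentials into one that decreases, in every level, under a set with too many alternations. The return is then decided before the imitation breaks down, which contradicts soundness.

Fix an $H$-sound scheme and put $h=H/4\ge2$. Inequalities between vectors in $\mathbb R^\Lambda$ are entrywise.

### A. A Hard Game

The game has an initial state and four components $\mathcal U_0,\mathcal U_1,\mathcal V_0,\mathcal V_1$. Each component has a *hub* of color 0 and, for each $c\in K$, a *spoke* of color $c$ whose only action returns to the hub.

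In $\mathcal U_0$ and $\mathcal U_1$, the owner of the hub may move to any spoke. The adversary owns the hub of $\mathcal U_0$, and the controller owns that of $\mathcal U_1$. Thus $\mathcal U_b$ has parity value $b$.

The controller owns the hub of $\mathcal V_0$, and the adversary owns that of $\mathcal V_1$. In $\mathcal V_b$, call a color *favored* if it is congruent to $b$ modulo 2. This component also has a *trap*: a cycle of two states, entered at a state $\bot$ of color $b$, whose other state has color 0. The hub has two kinds of actions.

- For each favored $c$, one action moves to spoke $c$.
- For each unfavored $c$, and each $y$ that is either $\bot$ or a favored spoke of color larger than $c$, the action $(c,y)$ moves to spoke $c$ with probability $h/(h+1)$ and to $y$ otherwise.

Under every pure memoryless strategy, the largest color of every BSCC of $\mathcal V_b$ is favored. Thus $\mathcal V_b$ has parity value $b$.

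The initial state has color 0 and belongs to the controller. Its action *good* leads to the hub of $\mathcal V_1$ with probability $4/5$, and otherwise to the hub of $\mathcal U_0$. Its action *bad* leads to the hub of $\mathcal V_0$ with probability $4/5$, and otherwise to the hub of $\mathcal U_1$. These actions have parity values $4/5$ and $1/5$.

From any state outside a trap, a hub is reached within one step. Seeing both outcomes of a two-spoke action takes $h+1+1/h$ trials in expectation, and entering the trap under $(c,\bot)$ takes $h+1$. Each trial takes two steps. The recurrence time is therefore at most $2h+4\le H$.

We describe the scheme over the two steps from a hub through spoke $c$ and back. Define
$$r_c(\ell)=R(\ell,0)+\gamma(\ell,0)\sum_{\ell'}\Delta(\ell,0,\ell')R(\ell',c),$$
$$M_c(\ell,\ell'')=\gamma(\ell,0)\sum_{\ell'}\Delta(\ell,0,\ell')\,\gamma(\ell',c)\,\Delta(\ell',c,\ell'').$$
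Each $M_c$ is nonnegative, with row sums below 1. Let $\xi=\Delta(\ell_0,0,\cdot)$ be the distribution of the level at the first hub, written as a row vector.

Let $\underline v,\overline v,v_0,v_1\in\mathbb R^\Lambda$ be the optimal returns at the hubs of $\mathcal U_0,\mathcal U_1,\mathcal V_0,\mathcal V_1$. Put
$$g=v_1-v_0,\qquad w=\overline v-\underline v.$$
Here $g$ is the gap between the winning and the losing position, and $w$ is the range of returns still available. The Bellman equation gives $\overline v\ge r_c+M_c\overline v$ and $\underline v\le r_c+M_c\underline v$. Hence
$$w\ge0\qquad\text{and}\qquad M_cw\le w\quad\text{for all }c\in K.\tag{1}$$

The next lemma is the reason that we need neither bounded rewards nor a margin.

**Lemma 2.** $4\,\xi g>\xi w$.

*Proof.* The optimal returns of *good* and *bad* differ by $\gamma(\ell_0,0)\,\xi(4g-w)/5$. If this were not positive, some greedy strategy would choose *bad*. It would lose at least $3/5$ in winning probability, contrary to soundness. ∎

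For $B\in\mathcal X$ with $\operatorname{alt}(B)=m$, let $0=c_0<c_1<\dots<c_{m-1}$ be the first colors of its runs, and put
$$\pi_i=\frac{h^{-i}}{\sum_{j=0}^mh^{-j}}\qquad(0\le i\le m).$$
We call these colors and weights the *ladder* of $B$. It is a probabilistic counterpart of the alternating chains of Wagner [14].

**Lemma 3.** *For the ladder of any $B\in\mathcal X$ and any level $\ell$,*
$$g(\ell)\le\sum_{i<m}\pi_i\,(M_{c_i}g)(\ell)+\pi_m\,w(\ell).$$

*Proof.* In each $\mathcal V_b$, define a mixed action as follows, reading $c_m$ as $\bot$. For each unfavored $c_i$ with $i<m$, give weight $\pi_i+\pi_{i+1}$ to the action $(c_i,c_{i+1})$. If $c_0$ is favored, give weight $\pi_0$ to the move to spoke $c_0$. Assign any remaining weight arbitrarily. The parities alternate and $\pi_i=h\pi_{i+1}$, so this action sends mass $\pi_i$ to spoke $c_i$ for every $i<m$. A further mass $\pi_m$ goes to some successor of the hub.

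Conditional on any successor, and with optimal play afterward, the expected return from the hub in level $\ell$ lies in $[\underline v(\ell),\overline v(\ell)]$. Indeed, every path from the hub of $\mathcal V_b$ has color 0 at all even times. The owner of the hub of $\mathcal U_0$ or $\mathcal U_1$ can therefore reproduce the joint law of its colors and levels with a randomized history-dependent strategy.

The owner minimizes in $\mathcal V_1$ and maximizes in $\mathcal V_0$. Thus
$$v_1(\ell)\le\sum_{i<m}\pi_i\,(r_{c_i}+M_{c_i}v_1)(\ell)+\pi_m\overline v(\ell),$$
$$v_0(\ell)\ge\sum_{i<m}\pi_i\,(r_{c_i}+M_{c_i}v_0)(\ell)+\pi_m\underline v(\ell).$$
Subtracting proves the lemma. ∎

### B. From Horizons to Potentials

**Lemma 4.** *For every $X\in\mathcal X$, there is a vector $u_X\ge0$ such that*
$$\xi u_X\le L\,\xi w\qquad\text{and}\qquad u_X\ge\frac{w}{T(X)}+M_cu_X\quad\text{for all }c\in X.$$

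*Proof.* By contraction, the equation $z=w+\max_{c\in X}M_cz$, with the maximum taken entrywise, has a unique solution $z\ge0$. Choose a maximizing color $c(\ell)$ for each level, and let row $\ell$ of a matrix $N$ be row $\ell$ of $M_{c(\ell)}$. Then $z=\Gamma w$, where $\Gamma=\sum_{n\ge0}N^n$.

View $N$ as a Markov chain on $\Lambda$ that is killed with the missing probability. Let $f(\ell',\ell)$ be the probability that it visits $\ell$ from $\ell'$, counting time 0. Then $\Gamma(\ell',\ell)=f(\ell',\ell)\Gamma(\ell,\ell)$. By (1), the value of $w$ along the chain, set to 0 after killing, is a nonnegative supermartingale. Optional stopping gives $f(\ell',\ell)w(\ell)\le w(\ell')$. Consequently,
$$(\xi\Gamma)(\ell)\,w(\ell)\le\Gamma(\ell,\ell)\,\xi w.\tag{2}$$

Consider the deterministic game in which an initial state of color 0 leads to a hub of color 0 with a free choice among spokes colored by $X$. If $(\xi\Gamma)(\ell)>0$, this hub is reachable in level $\ell$. Starting there and playing $c(\cdot)$, the even-time terms in Definition 4 sum to $(\Gamma\mathbf 1)(\ell)$. Hence $\Gamma(\ell,\ell)\le T(X)$.

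Summing (2) over these levels gives $\xi z\le L\,T(X)\,\xi w$. Take $u_X=z/T(X)$. ∎

### C. Merging the Potentials

We will shift each $u_X$ by a constant and take the minimum. In a given level, the minimum decreases under the colors of every set $X$ that attains it. We therefore want shifts that create many exact ties in all levels at once.

We obtain them from the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [15]. It states the following. Suppose that closed subsets $W_\ell$ of a simplex are indexed by its vertices, and that each face is covered by the sets indexed by the vertices of that face. Then all the $W_\ell$ have a common point. The way we apply it is familiar from piercing and fair-division problems [16].

**Lemma 5.** *Let some subfamilies of $\mathcal X$ be called heavy, so that the empty family is not heavy and every family containing a heavy one is heavy. Suppose that $\mathcal X$ is not a union of $L$ non-heavy families. Then there are $\phi\in\mathbb R^\Lambda$ and numbers $\beta_X\ge0$, at least one of them zero, such that $\phi\le u_X+\beta_X\mathbf 1$ for all $X$, and*
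$$\mathcal E_\ell=\{X:\phi(\ell)=u_X(\ell)+\beta_X\}$$
*is heavy for every level $\ell$.*

*Proof.* Choose $D>L\max_{X,\ell,\ell'}|u_X(\ell)-u_X(\ell')|$, and consider the simplex of vectors $p\ge0$ with $\sum_\ell p(\ell)=D$. Let $\mathcal E_\ell(p)$ consist of the sets $X$ for which $p-u_X$ attains its maximum at $\ell$. Put
$$W_\ell=\{p:\mathcal E_\ell(p)\text{ is heavy}\}.$$
This set is closed, since it is the finite union, over heavy $\mathcal E$, of the closed sets $\{p:\mathcal E\subseteq\mathcal E_\ell(p)\}$.

For each $p$, the $L$ families $\mathcal E_\ell(p)$ cover $\mathcal X$, so one of them is heavy. If $p(\ell)=0$, then $\mathcal E_\ell(p)$ is empty, because some other entry of $p$ is at least $D/L$. Thus $p\in W_\ell$ for some $\ell$ with $p(\ell)>0$. This is the covering condition of the KKM theorem.

Take $p$ in all the sets $W_\ell$. Put $\alpha_X=\max_\ell(p(\ell)-u_X(\ell))$ and $\alpha=\min_X\alpha_X$. Then $\phi=p-\alpha\mathbf 1$ and $\beta_X=\alpha_X-\alpha$ have the required properties. ∎

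We can now combine the three steps.

*Proof of Theorem 2.* Call a family $\mathcal E\subseteq\mathcal X$ heavy if it contains a set $X$ with
$$4L\,T(X)<h^{\operatorname{alt}(\bigcup\mathcal E)}.\tag{3}$$
The empty family is not heavy, and enlarging a family preserves heaviness. If $\mathcal X$ is a union of $L$ non-heavy families, let $B_i$ be the union of the sets in the $i$-th family, or $K$ if that family is empty. These sets prove the theorem.

Otherwise, take $\phi$, $\beta_X$ and $\mathcal E_\ell$ from Lemma 5. Each $\mathcal E_\ell$ is nonempty, so $\phi\ge0$. Some $\beta_X$ is zero, so Lemma 4 gives
$$\xi\phi\le L\,\xi w.\tag{4}$$
Let $c\in X\in\mathcal E_\ell$. Using Lemma 4, $\beta_X\ge0$ and $M_c\mathbf 1\le\mathbf 1$, we obtain
$$\phi(\ell)=u_X(\ell)+\beta_X\ge\frac{w(\ell)}{T(X)}+\big(M_c(u_X+\beta_X\mathbf 1)\big)(\ell)\ge\frac{w(\ell)}{T(X)}+(M_c\phi)(\ell).\tag{5}$$

For each level $\ell$, take the ladder of $\bigcup\mathcal E_\ell$; its length $m$, colors $c_i$ and weights $\pi_i$ depend on $\ell$. Define a matrix $M$ and a vector $y$ by
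$$M(\ell,\cdot)=\sum_{i<m}\pi_iM_{c_i}(\ell,\cdot),\qquad y(\ell)=\pi_mw(\ell).$$
Lemma 3 says that $g\le Mg+y$.

Every $c_i$ belongs to some member of $\mathcal E_\ell$, so (5) applies to it. The color $c_0=0$ belongs to every member, and for it we use a set $X$ satisfying (3). For this set,
$$\frac{\pi_0}{T(X)}\ge4L\,\pi_0h^{-m}=4L\,\pi_m.$$
Multiply these instances of (5) by $\pi_i$ and add them. Since $\phi\ge0$, $w\ge0$ and $\sum_{i<m}\pi_i\le1$, the result is $\phi\ge M\phi+4Ly$.

Hence $\psi=\phi-4Lg$ satisfies $\psi\ge M\psi$. The matrix $M$ is nonnegative with row sums below 1, so $\psi\ge M^n\psi\to0$. Together with (4), this gives
$$4L\,\xi g\le\xi\phi\le L\,\xi w,$$
which contradicts Lemma 2. ∎

The two bounds together solve Problem 1.

**Theorem 3.** *A target $d$ is attainable with $L$ levels if and only if there are $B_1,\dots,B_L\in\mathcal X$ such that every $X\in\mathcal X$ is contained in some $B_i$ with $\operatorname{alt}(B_i)\le d(X)$. If there are no such sets, then for every $H\ge8$, every $H$-sound scheme with at most $L$ levels has*
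$$T(X)\ge\frac{(H/4)^{d(X)+1}}{4L}\quad\text{for some }X\in\mathcal X.$$

*Proof.* If the sets exist, one of them is $K$, since $K\in\mathcal X$. Sort them by $\operatorname{alt}$ and apply Theorem 1 with $\varepsilon=1/(12H)$ and any fixed $\tau$. If they do not exist, consider the sets supplied by Theorem 2. For some $X$, all those containing $X$ have $\operatorname{alt}(B_i)\ge d(X)+1$. This gives the displayed bound, which rules out attainability as $H\to\infty$. ∎

## V. Case Studies

We now evaluate the covering number of Theorem 3 for several targets. The levels of [1] attain $d(X)=\max X+1$. For this target their number is optimal: each set $\{0,\dots,i-1\}$ needs a palette with exactly $i$ runs, so $\kappa$ levels are necessary. Better targets can cost much more.

### A. Perfect Laziness

By Theorem 3, every attainable target satisfies $d(X)\ge\operatorname{alt}(X)$. We call the target $d=\operatorname{alt}$ *perfect laziness*. Let $F_1=F_2=1$ and $F_{n+2}=F_{n+1}+F_n$.

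**Theorem 4.** *Perfect laziness is attainable with $L$ levels if and only if $L\ge F_{\kappa+1}$.*

*Proof.* Call $X\in\mathcal X$ *saturated* if $K\setminus X$ contains no two consecutive colors. The complements of the saturated sets are the subsets of $\{1,\dots,\kappa-1\}$ without consecutive elements. There are $F_{\kappa+1}$ of them.

If $X$ is saturated and $c\notin X$, then the neighbors of $c$ in $K$ belong to $X$, so adding $c$ increases $\operatorname{alt}$. Thus the only palette that can serve $X$ is $X$ itself. This proves necessity.

If $X$ is not saturated, take the least $c\ge0$ with $c+1,c+2\in K\setminus X$. Then $c\in X$, by minimality and because $0\in X$. Adding $c+2$ only lengthens the run of $c$. Repeating this step places $X$ inside a saturated set with the same number of runs, so the saturated sets suffice. ∎

**Example 1.** For $\kappa=4$, the five palettes are
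$$\{0,2\},\quad\{0,1,3\},\quad\{0,2,3\},\quad\{0,1,2\},\quad\{0,1,2,3\}.$$
The automata in the case studies of [1] have four or five colors. For them, perfect laziness takes only five or eight levels. For twenty colors it takes 10,946.

### B. Games with Few Colors

Let $d^*(k,L)$ be the least exponent attainable with $L$ levels on all sets in $\mathcal X$ with at most $k$ nonzero colors, when the exponent $\kappa$ is allowed on the other sets.

**Theorem 5.** *Let $2\le k\le\kappa-1$ and $j=\lfloor k/2\rfloor$. Then*
$$\max\{k+1,\ (\kappa-2)L^{-1/j}\}\ \le\ d^*(k,L)\ \le\ k+3+36\,\kappa L^{-1/j}.$$
*In particular, $d^*(4,\kappa)=\Theta(\sqrt\kappa)$. In contrast, $d^*(3,\kappa)=4$ for all $\kappa\ge4$.*

*Proof.* Write $d=d^*(k,L)$. The set $\{0,\dots,k\}$ gives $d\ge k+1$. Consider the pairs $\{2i-1,2i\}$ for $1\le i\le n=\lfloor(\kappa-1)/2\rfloor$. A palette with at most $d$ runs contains at most $m=\lfloor(d-1)/2\rfloor$ whole pairs, and $j\le m\le n$. Every choice of $j$ pairs must lie in such a palette. Therefore
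$$L\ge\binom nj\Big/\binom mj\ge(n/m)^j,$$
and so $d>2m\ge(\kappa-2)L^{-1/j}$.

For the upper bound, the single palette $K$ suffices if $L^{1/j}<9$. Otherwise, put $q=\lfloor L^{1/j}/9\rfloor\ge L^{1/j}/18$. Split the nonzero colors of each parity into $qj$ groups, possibly empty, of size at most $\lceil\kappa/(qj)\rceil$. Take $K$ and all palettes consisting of 0, all colors of one parity, and $j$ groups of the other parity. Their number is at most
$$1+2\binom{qj}{j}\le3(eq)^j\le(9q)^j\le L.$$
A set with at most $k$ nonzero colors has at most $j$ of them in one of the two parities, so it lies in one of the palettes built from groups. Such a palette has at most $1+j+\kappa/q$ colors outside one parity class. It therefore has at most $3+2j+2\kappa/q$ runs, which gives the bound.

For $k=3$, take $K$ and, for each nonzero $c$, the palette consisting of $0$, $c$, and all colors of parity opposite to $c$. The latter $\kappa-1$ palettes have at most four runs each and cover all sets with at most three nonzero colors. ∎

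### C. Approximate Laziness

Let $\rho(L)$ be the least value of $\max_{X\in\mathcal X}d(X)/\operatorname{alt}(X)$ over targets attainable with $L$ levels. The target $d(X)=\max X+1$ has ratio at least $\kappa-1$, as the set of all even colors shows.

**Theorem 6.** *For $L\ge2$, we have $\rho(L)=\Theta(1+\kappa/\log L)$, with absolute constants.*

*Proof.* We always have $\rho(L)\ge1$. Put $j=\lceil\log_2L\rceil$. If $2j\ge\kappa$, this already proves the lower bound. Otherwise, Theorem 5 with $k=2j$ gives, for every attainable $d$, a set $X$ with $\operatorname{alt}(X)\le2j+1$ and $d(X)\ge(\kappa-2)/2$. Hence $\rho(L)\ge(\kappa-2)/(4j+2)$.

For the upper bound, use the palette $K$ if $L=2$. Otherwise, split $K$ into $t=\min\{\kappa,\lfloor\log_3L\rfloor\}$ intervals of length at most $\lceil\kappa/t\rceil$. Take all sets in $\mathcal X$ that meet each interval in its even colors, its odd colors, or all its colors. There are at most $3^t\le L$ of them.

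Given $X$, at most $\operatorname{alt}(X)-1$ intervals contain colors of $X$ of both parities. In each other interval, add all colors having the parity of the last element of $X$ at or before the end of that interval. This creates no new run. Then fill the mixed intervals completely. The result is one of our palettes, and it has at most $\operatorname{alt}(X)\,(1+2\lceil\kappa/t\rceil)$ runs. ∎

## VI. Conclusions

We determined the number of levels needed for any prescribed horizon exponents on color sets containing 0, among schemes that observe only colors and are sound in all games with a given recurrence time. The upward-moving levels of [1] turn out to be an optimal design once their initial segments are replaced by suitable palettes. Their linear number cannot be kept if the exponent is to stay within a constant factor of the best possible on every such set: that requires exponentially many levels, and perfect laziness requires exactly $F_{\kappa+1}$.

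The parity condition is itself an LTL task with a one-state DPA. For that task, the lower bounds apply to all label-reading probabilistic reward machines of the form in Definition 2. They concern the worst-case discount horizon, and are not sample-complexity bounds for arbitrary learners. They also do not cover schemes that inspect states or actions, or that give the players extra moves, as the three-color approximation of [1] does.
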